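# Frozen Confidence: Smoothed Classifiers that Retraining Cannot Calibrate

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Randomized smoothing* converts prediction confidence into certified robustness, and *SmoothMix* exploits this by retraining a classifier to be less confident at nearby off-class inputs. We ask whether such a repair always exists at a fixed noise level, given unlimited data and capacity. It does not. Take the confidence function of *any* smoothed classifier on a ball, and stretch it by $\sqrt{\pi/2}\approx1.25$. We construct a classifier and a distribution of inputs around each of which the confidence has this shape, up to error $\varepsilon$. On these inputs, every other smoothed classifier behaves on average like a fixed random relabeling of the constructed one. The dimension required is polynomial in $1/\varepsilon$. For a linear classifier no stretching is needed, and polynomial dimension is necessary. As a consequence, the worst-case error of implementing a continuous recalibration map by retraining equals its distance from the affine maps. Mixing with the uniform prediction is therefore the only class-symmetric recalibration that can always be implemented.

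## 1 Introduction

*Randomized smoothing* [1, 2] defends against adversarial examples by averaging a base classifier over Gaussian noise. The radius it certifies is an increasing function of the resulting confidence. Much subsequent work therefore trains the base classifier so as to shape this confidence [3, 4, 5].

Jeong et al. [6] approach the task through *calibration*. Following the adversarial direction away from a data point, they find off-class inputs at which the smoothed classifier is more confident than at the data point itself. Their method, *SmoothMix*, trains these predictions toward the uniform one while trying to retain the prediction at the data. They close by asking what else uncertainty estimation could contribute to smoothing.

This raises a prior question: **does a base classifier with the repaired confidence exist at all?** The target depends on the clean input $x$, but the base classifier receives only $x+\delta$. To treat confident and unconfident inputs differently, it must tell them apart from one noisy copy. For a linear classifier, the distance of $x+\delta$ from the boundary provides this information. One might expect a similar statistic to exist whenever the classifier looks linear around the data.

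**Contribution.** We show that this expectation is false. A noisy input can reveal the base label and essentially nothing else about the confidence. We call such a confidence function *frozen*.

- The confidence function of a linear classifier can be frozen, as can that of any function of the signs of orthogonal coordinates (Theorem 1).
- Every smoothed confidence function can be frozen after a stretch by $\sqrt{\pi/2}$ (Theorem 2).
- We determine the exact worst-case error of implementing any continuous recalibration map, such as temperature scaling [7], by retraining (Theorem 3).
- On frozen inputs, cross-entropy training toward any soft targets returns approximately a relabeling of the original classifier (Corollary 4).

Earlier negative results on training smoothed classifiers analyze particular procedures [8, 9]. Ours hold for every measurable base classifier, including one designed with full knowledge of the original classifier and the data distribution. Appendix D discusses related work.

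## 2 Preliminaries

Labels are $\{0,\dots,C-1\}$ with $C\ge2$, and $\Delta$ is the probability simplex, whose elements are row vectors. All maps are Borel. We write $\|\mu\|_1$ for the total mass of $|\mu|$, and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The standard normal distribution function is $\Phi$. Constants in $O(\cdot)$ are absolute.

**Randomized smoothing.** We measure distances in units of the noise level. Thus $\delta$ and $\xi$ denote standard Gaussian vectors, independent of everything else. For a hard classifier $f$ and a soft classifier $G:\mathbb R^d\to\Delta$, put

$$p_f(x)=\big(\mathbb P(f(x+\delta)=c)\big)_c,\qquad \hat G(x)=\mathbb E\,G(x+\delta).$$

If $p_f(x)_c>1/2$, the smoothed prediction is $c$ within distance $\Phi^{-1}(p_f(x)_c)$ of $x$ [2].

**Relabeling.** Given a stochastic matrix $M$ with rows $M_c$, the classifier $G(y)=M_{f(y)}$ satisfies $\hat G=p_fM$. Every affine map of $\Delta$ into itself can thus be implemented by changing the base classifier.

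**SmoothMix.** Given a soft classifier $F$, an input $x$ and an adversarial example $\tilde x$, SmoothMix adds a cross-entropy loss on noisy copies of $(1-\lambda)x+\lambda\tilde x$. The target is $(1-\lambda)\hat F(x)+\lambda\mathbf 1/C$.

## 3 Method

### 3.1 Freezing a confidence landscape

A *landscape* is a map $q:\mathbb R^k\to\Delta$. Our basic example is the *linear landscape* $q(t)=(\Phi(-t),\Phi(t))$.

**Definition.** A hard classifier $f$ on $\mathbb R^d$ *freezes* $q$ on radius $R$ with error $\varepsilon$ if there are a finitely supported random pair $(x,V)\in\mathbb R^d\times\mathbb R^{d\times k}$ with $V^\top V=I$, and probability measures $Q_c$ concentrated on $f^{-1}(c)$, such that:

**(F1)** For every value of $(x,V)$ and every $u\in\mathbb R^d$ with $\|u\|_2\le R$,
$$\mathrm{TV}\big(p_f(x+u),\,q(V^\top u)\big)\le\varepsilon.$$

**(F2)** For every $z\in\mathbb R^k$ with $\|z\|_2\le R$,
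$$\mathrm{TV}\Big(\mathrm{Law}(x+Vz+\delta),\ \sum_c q_c(z)Q_c\Big)\le\varepsilon.$$

Condition (F1) prescribes the confidence on the entire $d$-dimensional ball around every $x$. Condition (F2) says that the noisy input depends on $z$ essentially only through its label. In particular, for *any* soft classifier $G$, the matrix with rows $M_c=\int G\,dQ_c$ satisfies

$$\mathrm{TV}\big(\mathbb E_{x,V}\,\hat G(x+Vz),\ q(z)M\big)\le\varepsilon\qquad\text{for all }\|z\|_2\le R.\tag{1}$$

In both theorems below, $R\ge1$, $\varepsilon\in(0,1)$, and $K$ is an absolute constant. Indicators of vector inequalities are taken coordinatewise.

**Theorem 1.** *Let $h:\{0,1\}^n\to\{0,\dots,C-1\}$, and let $q_h(z)$ be the law of $h(\mathbf 1\{z+\xi>0\})$. Some classifier in dimension $d\le(nCe^{R^2}/\varepsilon)^K$ freezes $q_h$ on radius $R$ with error $\varepsilon$.*

**Theorem 2.** *Let $F:\mathbb R^k\to\Delta$ be any soft classifier, and let $q(z)=\hat F(\sqrt{2/\pi}\,z)$. Some classifier in dimension $d\le(kCe^{R^2}/\varepsilon)^K$ freezes $q$ on radius $R$ with error $\varepsilon$.*

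Theorem 1 with $n=1$ covers the linear landscape. The choice $R=\sqrt{2\log(1/\varepsilon)}$ includes all confidences in $[\varepsilon,1-\varepsilon]$ and keeps $d$ polynomial in $1/\varepsilon$. In Theorem 2, $F$ may be a trained network, with the origin placed at an image. The bound on $d$ does not depend on the complexity of $F$. The proofs are in Appendices A and B.

### 3.2 Hiding the distance to the boundary

An informal example shows the mechanism. Let $f$ be the parity of the signs of all coordinates. Let the input have entries $\pm\theta$, except for one entry $t$ at a random position. If $d\approx e^{\theta^2/2}$, the noise is unlikely to flip any large entry, so the confidence is about $\Phi(\pm t)$. However, the noise brings many large entries close to zero, and the special entry is lost among them. The parity retains the effect of its sign, but its magnitude is hidden.

The proof obtains polynomial dimension in three steps.

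1. **Negative values.** We place the coordinate along one of exponentially many nearly orthogonal directions. Below a threshold, it is hidden by pure noise.
2. **Positive values.** We make that coordinate the only possible nonzero bit in one clause of a large formula. Above the threshold, it is hidden among the other clauses having exactly one nonzero bit.
3. **Several coordinates.** We hide their signs among decoy bit strings, and reveal the label through a sum modulo $C$.

Theorem 2 follows by spreading each direction over many coordinates. The factor $2/\pi$ is the classical efficiency of the sign test.

## 4 Consequences for calibration

The proofs for this section are in Appendix C.

### 4.1 Results on recalibration maps

For a continuous map $\psi:\Delta\to\Delta$, define the worst-case error of implementing it by retraining:

$$\mathrm{Err}(\psi)=\sup_{d,f}\ \inf_G\ \sup_{x\in\mathbb R^d}\mathrm{TV}\big(\hat G(x),\psi(p_f(x))\big).$$

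**Theorem 3.** *With $M$ ranging over stochastic matrices,*
$$\mathrm{Err}(\psi)=\min_M\max_{p\in\Delta}\mathrm{TV}\big(pM,\psi(p)\big).$$
*If $\psi$ commutes with permutations of the classes, the minimum is attained by $pM=(1-\lambda)p+\lambda\mathbf 1/C$ for some $\lambda\in[0,C/(C-1)]$.*

In the worst case, then, retraining is exactly as powerful as relabeling. Temperature scaling at any positive temperature other than one is not affine, so it has positive error.

For a numerical example, take two classes and cap the confidence at $2/3$. In the coordinate $r=2p_1-1$, this clips $r$ to $[-1/3,1/3]$. The best linear approximation is $r/2$, with error $1/6$ at both $r=1/3$ and $r=1$. Hence $\mathrm{Err}(\psi)=1/12$.

### 4.2 Results on SmoothMix training

The targets of SmoothMix depend on the position along a segment. The next result allows arbitrary dependence on position.

**Corollary 4.** *Let $f$ freeze $q$ on radius $R$ with error $\varepsilon$. Let $(Z,\tau)$ be any random position and target, independent of $(x,V)$, with $\|Z\|_2\le R$ and $\tau\in\Delta$. Put $Y=x+VZ+\delta$, and let $G^*(Y)=\mathbb E[\tau\mid Y]$ be the population minimizer of cross-entropy. Then, for some stochastic matrix $M$,*
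$$\mathbb E\,\mathrm{TV}\big(G^*(Y),M_{f(Y)}\big)\le2\varepsilon.$$

Consider the frozen linear landscape, and write $v$ for $V$. Put the two classes at $x\pm av$, with $\Phi(a)=2/3$, close to the clean confidence reported in [6, Table 1]. Take their adversarial examples to be $x\mp Rv$, with $\Phi(R)\ge0.99$. By (F1), these minimize the true-class confidence over the ball of radius $R$ around $x$, up to $2\varepsilon$.

For any retrained $G$, (1) gives a number $\kappa$ such that

$$\big|\mathbb E\hat G_1(x+tv)-\mathbb E\hat G_1(x-tv)-\kappa(2\Phi(t)-1)\big|\le2\varepsilon\qquad(|t|\le R).$$

Reducing the average off-class confidence to $2/3$ forces $0.98\kappa\le1/3+2\varepsilon$. The average clean confidence then falls to at most $0.56+2\varepsilon$.

A globally linear classifier has the same local landscape and behaves quite differently. Replace its output by the uniform vector at distances beyond $R/2$ from the boundary. As $R\to\infty$, this removes the over-confidence at no cost to the clean points.

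### 4.3 Effect of noise level and dimension

Both the fixed noise level and the high dimension matter. Let $C=2$, and write $p=p_f(x)_1$.

**Proposition 5.**

*(a) For every $f$ and integer $\ell\ge2$, there is $G:\mathbb R^d\to[0,1]$ such that, for all $x$,*
$$\frac{2p(1-p)}{\ell}\le\mathbb E\,G\Big(x+\cos\frac{\pi}{4\ell}\cdot\delta\Big)\le2\min(p,1-p).$$

*(b) Suppose that $f$ freezes the linear landscape with error $\varepsilon\le1/60$, on a radius $R$ with $\Phi(-R)\le\varepsilon$. Then $d\ge c\,\varepsilon^{-3}$ for an absolute constant $c>0$.*

By (a), a small reduction of the noise permits a non-affine response to uncertainty in every dimension. By (b), the dependence on $1/\varepsilon$ in Theorem 1 cannot be made subpolynomial over the full range of confidences.

## 5 Discussion and conclusion

Over-confidence along adversarial directions does not by itself show that a smoothed classifier can be repaired. Two classifiers may have nearly the same confidence throughout a ball around every data point, while only one admits the repair. The difference lies in what the noisy input reveals beyond its label. A general guarantee for confidence-calibrated training must therefore assume something about this information, or allow the noise level to change.

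**Limitation.** The constructions are worst-case and their exponents are large, so they do not contradict the empirical gains in [6]. Equation (1) controls averages over inputs. Corollary 4 treats training segments that lie in the frozen subspace, rather than the iterates of a particular numerical attack. We do not know whether the stretch in Theorem 2 can be removed for every $F$.

## A Freezing functions of signs

### A.1 Proof of Theorem 1

The following lemma makes a bit decided by the noise indistinguishable from a bit fixed in advance.

**Lemma 6.** *Let $T\ge1$ and $\eta\in(0,1)$. In some dimension $D=O(e^{26T^2}\eta^{-60})$, there are a map $b:\mathbb R^D\to\{0,1\}$ and finitely supported random elements $x^0$, $x^1$ and $(x^*,v)$, with $\|v\|_2=1$, satisfying the following. Write $P_j=\mathrm{Law}(x^j+\delta)$.*

*(a) $\mathbb P_\delta(b(x^j+\delta)\ne j)\le\eta$ for every value of $x^j$, $j=0,1$.*

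*(b) $\mathbb P_\delta(b(x^*+\delta)\ne\mathbf 1\{\langle v,\delta\rangle>0\})\le\eta$ for every value of $(x^*,v)$.*

*(c) $\mathrm{TV}\big(\mathrm{Law}(x^*+tv+\delta),\ \Phi(-t)P_0+\Phi(t)P_1\big)\le\eta$ for $|t|\le T$.*

Set

$$W=\lceil Ce^{R^2}/\varepsilon^2\rceil,\qquad L=Wn+C-1,\qquad \eta=\frac{\varepsilon^2e^{-R^2}}{4L},$$

and apply the lemma with $T=R$. The input space consists of $L$ *slots*, each a copy of $\mathbb R^D$. Its dimension $LD$ satisfies the claimed bound.

**The classifier.** Apply $b$ to every slot. Read the first $Wn$ bits as blocks $B_1,\dots,B_W\in\{0,1\}^n$. Let $A$ be the number of ones among the other $C-1$ bits. Define

$$f=A+\sum_{j=1}^W h(B_j)\pmod C.$$

**The inputs.** Choose $J$ uniformly from $\{1,\dots,W\}$. For $j\ne J$, prescribe independent uniform blocks $B_j$. Prescribe $A=-\sum_{j\ne J}h(B_j)\bmod C$, written as $A$ ones followed by zeros. Fill each slot whose prescribed bit is $i$ with an independent copy of $x^i$.

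For the $n$ slots of block $J$, draw independent copies $(x_i^*,v_i)$ of $(x^*,v)$, and fill slot $i$ with $x_i^*$. This defines $x$. The columns of $V$ are the $v_i$, padded with zeros. They are orthonormal because they occupy different slots.

**Condition (F1).** Fix $(x,V)$, and let

$$\mathcal E=\{y:f(y)\ne h(\mathbf 1\{V^\top(y-x)>0\})\}.$$

Parts (a) and (b) give $\mathbb P(x+\delta\in\mathcal E)\le L\eta$. The density of $u+\delta$ with respect to $\delta$ has second moment $e^{\|u\|_2^2}$. For $\|u\|_2\le R$, Cauchy–Schwarz therefore gives

$$\mathbb P(x+u+\delta\in\mathcal E)\le\sqrt{e^{R^2}L\eta}=\varepsilon/2.$$

Since $V^\top(u+\delta)\sim\mathcal N(V^\top u,I)$, this proves (F1).

**Condition (F2).** Fix $\|z\|_2\le R$. By (c), the following experiment produces $x+Vz+\delta$ up to total variation $n\eta$. Draw $B_J$ with independent bits of means $\Phi(z_i)$, and draw the other bits as above. Then replace each bit $i$ independently by a sample from $P_i$.

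Put $B=(B_1,\dots,B_W)$ and $H=h(B_J)$. The full bit string is a fixed function of $(B,H)$, because $A=H-\sum_jh(B_j)\bmod C$.

Let $\rho_z$ be the density of $B_J$ with respect to the uniform law on $\{0,1\}^n$. Under the uniform law,

$$\mathbb E\rho_z^2=\prod_i\big(1+(2\Phi(z_i)-1)^2\big)\le e^{R^2}.$$

On the event $H=c$, the sub-probability density of $B$ with respect to the uniform law is

$$\frac1W\sum_{j=1}^W\rho_z(B_j)\mathbf 1\{h(B_j)=c\}.$$

Under the uniform law, this is an average of independent variables of mean $q_h(z)_c$. Summed over $c$, its $L^1$ deviations from these means are at most

$$\sum_c\Big(\frac{\mathbb E[\rho_z^2\mathbf 1\{h=c\}]}{W}\Big)^{1/2}\le\sqrt{Ce^{R^2}/W}\le\varepsilon.$$

At a further cost of $\varepsilon/2$ in total variation, we may therefore take $B$ uniform and $H\sim q_h(z)$ independent of it. The output then has law $\sum_cq_h(z)_cQ'_c$, where $Q'_c$ does not depend on $z$.

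By (a), $Q'_c(f\ne c)\le L\eta$. Let $Q_c$ be $Q'_c$ conditioned on $f=c$. The total error is at most $n\eta+\varepsilon/2+L\eta\le\varepsilon$. ∎

### A.2 Proof of Lemma 6

We use two further lemmas. The first hides negative values only. Here $\gamma$ denotes standard Gaussian measure.

**Lemma 7.** *For each integer $\theta\ge2$, in some dimension $D_1=O(\theta^5)$, there are a map $b_1:\mathbb R^{D_1}\to\{0,1\}$ and a finitely supported random unit vector $\omega$ such that:*

*(a) $\mathbb P(b_1(\delta)=1)\le1/\theta$.*

*(b) For every value of $\omega$, we have $b_1(\theta\omega+\delta)\ge\mathbf 1\{\langle\omega,\delta\rangle>0\}$, and equality holds with probability at least $1-3/\theta$.*

*(c) For $|t|\le\theta/2$, the measure $\mu_t^-=\mathbb P\big((\theta+t)\omega+\delta\in\cdot\,,\ t+\langle\omega,\delta\rangle\le0\big)$ satisfies*
$$\|\mu_t^--\Phi(-t)\gamma\|_1\le\sqrt{2/\theta}.$$

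A *window* in a $w\times m$ array consists of one cell from each row. For an array $y$ and a window $s$, write $y_s$ for the corresponding $w$-tuple of entries.

**Lemma 8.** *Let $w,N\ge1$ be integers, let $\Lambda\ge1$ and $\kappa\in(0,1]$, and put $m=\lceil8w\Lambda/\kappa\rceil$. There are windows $s_1,\dots,s_N$, possibly repeated, such that for every $a$,*

$$\sum_{a'\ne a:\ s_a\cap s_{a'}\ne\emptyset}\Lambda^{|s_a\cap s_{a'}|}\le\kappa N.\tag{2}$$

*These windows also have the following property. Let the entries of $y$ be independent with any common law $\beta$. Let $g\ge0$ be bounded above by a mixture of products $\prod_{i=1}^wg_i(y_i)$, where each $g_i$ is a probability density with $\int g_i^2\,d\beta\le\Lambda$. Then*

$$\mathbb E\Big|\frac1N\sum_ag(y_{s_a})-\int g\,d\beta^{\otimes w}\Big|\le\Big(\frac1N\int g^2\,d\beta^{\otimes w}+\kappa\Big)^{1/2}.\tag{3}$$

Apply these lemmas with

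$$w=\lceil16e^{2T^2}/\eta^4\rceil,\quad\theta=\lceil8w^2/\eta^2\rceil,\quad N=\lceil2^w/\sqrt w\rceil,\quad\Lambda=e^{T^2},\quad\kappa=1/\sqrt w.$$

Note that $\theta\ge2T$ and $\Lambda\ge2$. Each cell of the array is a copy of $\mathbb R^{D_1}$, so $D=wmD_1=O(e^{26T^2}\eta^{-60})$. Read every cell with $b_1$. Set $b=0$ if some window $s_a$ reads all zeros, and $b=1$ otherwise.

Call a cell *silent* if it contains $0$, and *active* if it contains an independent copy of $\theta\omega$.

- In $x^1$, all cells are active.
- In $x^0$, the cells of a uniformly chosen $s_a$ are silent, and the others are active.
- In $x^*$, choose $s_a$ uniformly, and choose one *special* cell in it uniformly. The other cells of $s_a$ are silent. All remaining cells, including the special one, are active. Let $v$ be the special cell's $\omega$, padded with zeros.

**Parts (a) and (b).** Fix the input. By Lemma 7(b), active cells independently read zero with probability at most $1/2$. The error probability for $x^1$ is thus at most $N2^{-w}\le2/\sqrt w$. For $x^0$ it is at most $w/\theta$. Both bounds are below $\eta$.

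For $x^*$, except with probability $(w+3)/\theta\le\eta/2$, the silent cells read zero and the special cell reads $\mathbf 1\{\langle v,\delta\rangle>0\}$. By (2), the probability that some other window reads all zeros is at most

$$\sum_{a'\ne a}2^{-w+|s_a\cap s_{a'}|}\le(1+\kappa)N2^{-w}\le4/\sqrt w\le\eta/2.$$

**Part (c).** Write $\mathrm{Law}(x^*+tv+\delta)=\nu^-+\nu^+$, according to whether $t+\langle v,\delta\rangle$ is nonpositive or positive. Given the chosen window and special cell, both parts are product measures over the cells.

In $\nu^-$, the special cell has measure $\mu_t^-$. Replacing this by $\Phi(-t)\gamma$ gives exactly $\Phi(-t)P_0$. Hence

$$\|\nu^--\Phi(-t)P_0\|_1\le\sqrt{2/\theta}.\tag{4}$$

For $\nu^+$, we enlarge each cell to record $\omega$ as well. Let $\beta$ be the law of $(\omega,y)$ with $y=\theta\omega+\delta$. Under $\beta$, the variable $r=\langle\omega,y\rangle-\theta$ is standard normal. Shifting $y$ by $t\omega$ multiplies the density by $e^{tr-t^2/2}$.

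Conditioned on $r\le0$, the law of $y$ is $2\mu_0^-$, which is within $L^1$ distance $2\sqrt{2/\theta}$ of $\gamma$. Replace the laws of the $w-1$ silent cells by this conditional law, at total $L^1$ cost $2(w-1)\sqrt{2/\theta}$. The result is a marginal of the measure whose density with respect to $\beta^{\otimes wm}$ is the average over windows of

$$g=\frac1w\sum_{j=1}^we^{tr_j-t^2/2}\,\mathbf 1\{r_j>0\}\prod_{i\ne j}2\cdot\mathbf 1\{r_i\le0\}.$$

Dropping $\mathbf 1\{r_j>0\}$ shows that $g$ satisfies the hypothesis of Lemma 8. Its integral is $\Phi(t)$. Its summands have disjoint supports, so $\int g^2\le2^we^{T^2}/w$. The right side of (3) is therefore at most $\big((e^{T^2}+1)/\sqrt w\big)^{1/2}\le\eta$.

The corresponding marginal of $\beta^{\otimes wm}$ is $P_1$. Consequently,

$$\|\nu^+-\Phi(t)P_1\|_1\le2(w-1)\sqrt{2/\theta}+\eta.\tag{5}$$

The bounds (4) and (5) sum to at most $2\eta$, which proves (c). ∎

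### A.3 Proof of Lemma 7

Apply Lemma 8 with $w=\theta^2$, $N=\lceil e^{\theta^2/2}\rceil$, $\Lambda=e^3$ and $\kappa=1/\theta$. The cells are now real coordinates, so $D_1=wm=O(\theta^5)$. Let $\omega_a=\theta^{-1}\mathbf 1_{s_a}$, which is a unit vector, and let $\omega=\omega_a$ for a uniform index $a$. Define

$$b_1(y)=\mathbf 1\{\max_a\langle\omega_a,y\rangle>\theta\}.$$

Part (a) follows from $N\Phi(-\theta)\le2/(\sqrt{2\pi}\,\theta)\le1/\theta$.

For (b), let $y=\theta\omega_a+\delta$. The test with index $a$ succeeds exactly when $\langle\omega_a,\delta\rangle>0$. The windows disjoint from $s_a$ have total success probability at most $1/\theta$, as in (a).

If $|s_a\cap s_{a'}|=j\ge1$, then $\langle\omega_{a'},y\rangle\sim\mathcal N(j/\theta,1)$. By the Chernoff bound with parameter $\theta$, it exceeds $\theta$ with probability at most $e^{j-\theta^2/2}\le2\Lambda^j/N$. By (2), these probabilities sum over $a'\ne a$ to at most $2/\theta$.

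For (c), put $\alpha=\theta+t\in[\theta/2,3\theta/2]$. The density of $\mu_t^-$ with respect to $\gamma$ is the average over windows of

$$g=e^{\alpha Z-\alpha^2/2}\,\mathbf 1\{Z\le\theta\},\qquad Z=\theta^{-1}\sum_{i=1}^wy_i.$$

Without the indicator, this is a product of densities with second moments $e^{\alpha^2/\theta^2}\le\Lambda$. Moreover, $\int g=\Phi(-t)$. Using one factor of $g$ to change the law of $Z$ to $\mathcal N(\alpha,1)$, we obtain

$$\int g^2\le\frac1{\sqrt{2\pi}}\int_{-\infty}^{\theta}e^{\alpha z-\alpha^2/2}\,dz\le\frac{e^{\theta^2/2}}{\sqrt{2\pi}\,\alpha}\le\frac N\theta.$$

Now (3) gives (c). ∎

### A.4 Proof of Lemma 8

Draw $2N$ independent uniform windows. The overlap $j$ of any two is binomial with parameters $w$ and $1/m$, so

$$\mathbb E[\Lambda^j\mathbf 1\{j\ge1\}]\le(1+\Lambda/m)^w-1\le2w\Lambda/m\le\kappa/4.$$

For some outcome, the left side of (2), computed among all $2N$ windows, has average at most $\kappa N/2$ over $a$. By Markov's inequality, at least $N$ windows have value at most $\kappa N$. Keeping $N$ of these proves (2).

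For (3), expand the variance of the average. The diagonal contributes at most $N^{-1}\int g^2$. Disjoint windows are independent. For two windows overlapping in $j\ge1$ cells, the covariance is at most $\mathbb E[g(y_{s_a})g(y_{s_{a'}})]$.

Bound both factors by their mixtures of products. Each unshared cell integrates to one, and each shared cell contributes at most $\Lambda$ by Cauchy–Schwarz. The covariance is thus at most $\Lambda^j$. By (2), the off-diagonal terms contribute at most $\kappa$. ∎

## B Proof of Theorem 2

We use the following result [10, Theorem 7.1]. A sum of independent Bernoulli variables with variance $s^2$ is within total variation $O(1/s)$ of a normal variable with the same mean and variance, rounded to the nearest integer.

Let $\ell=\lceil\log_2(4C/\varepsilon)\rceil$, let $m\ge8R^2$ be an integer, and put $n=(k+\ell)m$. Divide $n$ bits into $k+\ell$ groups of size $m$. Let $E\in\mathbb R^{n\times k}$ have as its $j$th column the indicator of group $j$, divided by $\sqrt m$. Then $E^\top E=I$.

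Let $S=(S_1,\dots,S_k)$ count the ones in the first $k$ groups. With $U$ uniform on $[-\frac12,\frac12]^k$, define

$$\Pi(S)=\mathbb E_U\,F\Big(\frac2{\sqrt m}\Big(S+U-\frac m2\mathbf 1\Big)\Big).$$

Round $\Pi(S)$ to a probability vector with entries in $2^{-\ell}\mathbb Z$, at total variation cost at most $C2^{-\ell}\le\varepsilon/4$. Let $h$ sample from this rounded vector, using the parities of the last $\ell$ groups as its random bits. Thus $h$ is a deterministic function of all $n$ bits.

Fix $u\in\mathbb R^n$ with $\|u\|_2\le R$, and put $z=E^\top u$. Let the bits be independent with means $\Phi(u_i)$. Each parity has bias at most $\prod_i|2\Phi(u_i)-1|\le\min_i|u_i|\le R/\sqrt m$, where $i$ ranges over its group. The parities are independent of one another and of $S$.

Taylor's formula gives

$$\mathbb ES_j=\frac m2+\sqrt{\frac m{2\pi}}\,z_j+O(R^2),\qquad\frac m4-R^2\le\operatorname{Var}S_j\le\frac m4.$$

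Rounding a normal variable of variance $s^2$ and then adding $U_j$ replaces its density by its averages over unit intervals. This changes the law by $O(1/s)$ in total variation. Changing the mean and variance above by $O(R^2)$ costs a further $O(R^2/\sqrt m)$.

Together with the cited result, this shows that $\frac2{\sqrt m}(S_j+U_j-\frac m2)$ is within $O(R^2/\sqrt m)$ of $\mathcal N(\sqrt{2/\pi}\,z_j,1)$. Summing over the groups,

$$\mathrm{TV}\big(q_h(u),q(E^\top u)\big)\le\varepsilon/4+O\big((k+\ell)R^2/\sqrt m\big)\le\varepsilon/2\tag{6}$$

for a suitable $m=O((k+\ell)^2R^4/\varepsilon^2)$.

Apply Theorem 1 to $h$ with error $\varepsilon/2$, and replace $V$ by $VE$. Inequality (6) at $V^\top u$ gives (F1), and (6) at $Ez$ gives (F2). The dimension bound follows after increasing $K$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

Relabeling gives the upper bound.

For the lower bound, let $n=C-1$. Let $h$ return the index of the first nonzero bit, or $0$ if there is none. By stick-breaking, $q_h$ maps $\mathbb R^{C-1}$ onto the interior of $\Delta$. Given $\varepsilon$, choose $R$ so that the image of the $R$-ball is $\varepsilon$-dense in total variation. Take $f$ from Theorem 1.

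Let $\zeta$ be a modulus of continuity of $\psi$, and suppose that $G$ has uniform error at most $e_0$. By (F1), every $\hat G(x+Vz)$ with $\|z\|_2\le R$ is within $e_0+\zeta(\varepsilon)$ of $\psi(q_h(z))$. Averaging, applying (1), and then using density gives a matrix $M$ with

$$\max_{p\in\Delta}\mathrm{TV}(pM,\psi(p))\le e_0+2\zeta(\varepsilon)+2\varepsilon.$$

Letting $\varepsilon\to0$ proves the formula.

The objective is convex in $M$. If $\psi$ is symmetric, we may therefore average an optimal $M$ over simultaneous permutations of its rows and columns. The result has the stated form. ∎

### C.2 Proof of Corollary 4

Set $M_c=\mathbb E[q_c(Z)\tau]/\mathbb E[q_c(Z)]$, choosing this row arbitrarily if the denominator vanishes. Given $(Z,\tau)$, let $Y'$ have law $\sum_cq_c(Z)Q_c$. Since $f=c$ under $Q_c$, every $\phi:\mathbb R^d\to[-1,1]^C$ satisfies

$$\mathbb E\langle\phi(Y'),\tau-M_{f(Y')}\rangle=\sum_c\Big\langle\int\phi\,dQ_c,\ \mathbb E[q_c(Z)(\tau-M_c)]\Big\rangle=0.$$

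The integrand on the left lies in $[-2,2]$. By (F2), replacing $Y'$ by $Y$ changes its expectation by at most $4\varepsilon$. Taking $\phi(y)=\operatorname{sign}(G^*(y)-M_{f(y)})$ yields $\mathbb E\|G^*(Y)-M_{f(Y)}\|_1\le4\varepsilon$. ∎

### C.3 Proof of Proposition 5

**Part (a).** Put $\alpha=\pi/(4\ell)$ and

$$G(y)=\mathbb P\big(f(y+\xi\sin\alpha)\ne f(y-\xi\sin\alpha)\big).$$

The vectors $\delta\cos\alpha\pm\xi\sin\alpha$ are standard Gaussian, with correlation $\cos2\alpha$. If the two labels disagree, one of them is the less likely label. This gives the upper bound.

For the lower bound we use the rotation argument of [11]. Let $Z_j=\delta\cos(2j\alpha)+\xi\sin(2j\alpha)$ for $0\le j\le\ell$. Consecutive vectors have correlation $\cos2\alpha$, while $Z_0$ and $Z_\ell$ are independent. The labels at $x+Z_0$ and $x+Z_\ell$ thus disagree with probability $2p(1-p)$. A union bound over the $\ell$ consecutive pairs completes the proof.

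**Part (b).** Take $\ell=\lfloor1/(30\varepsilon)\rfloor$, and replace $\sin\alpha$ by $\tan\alpha$ in $G$. Put $s=\tan^2\alpha$, so that $s=O(\varepsilon^2)$ and $s<1/2$. The same argument gives

$$2p'(1-p')/\ell\le\hat G\le2\min(p',1-p'),$$

where $p'$ is the probability of label $1$ under noise $\mathcal N(0,(1+s)I)$. The $\chi^2$-divergence of this noise from $\gamma$ is $\chi^2=(1-s^2)^{-d/2}-1$. By Cauchy–Schwarz, $|p'-p|\le\sqrt{\chi^2p(1-p)}$.

Suppose that $\chi^2\le\varepsilon$. At $x\pm Rv$, (F1) gives $\min(p,1-p)\le2\varepsilon$, and hence $\hat G\le8\varepsilon$. Since $q(0)$ is the midpoint of $q(R)$ and $q(-R)$, (F2) implies $\mathbb E\hat G(x)\le10\varepsilon$.

At $x$, however, $|p'-\frac12|\le\varepsilon+\sqrt\varepsilon/2\le\frac14$. Thus $\hat G(x)\ge3/(8\ell)>10\varepsilon$, a contradiction. It follows that $\chi^2>\varepsilon$, which gives $d\ge c\,\varepsilon^{-3}$. ∎

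## D Related work

**Limits of smoothed classifiers.** Mohapatra et al. [8] show that smoothing can shrink decision regions, and that noise augmentation need not correct this. Pal and Sulam [9] study when noise-augmented training helps. The theorem in [6] concerns certificates with input-dependent noise scales. To our knowledge, neither the freezing of a prescribed landscape nor the formula in Theorem 3 has appeared before.

**Hiding information in noise.** Condition (F2) is approximate sufficiency in the sense of Le Cam [12]. Regev and Vijayaraghavan [13] construct nearly indistinguishable Gaussian mixtures with separated centers. Here an entire family of mixtures must satisfy prescribed affine relations, together with the pointwise condition (F1).

The closest conceptual precedent is secure computation over a one-way noisy channel, where a receiver should learn one random output and nothing more. Garg et al. [14] introduced this model and proved impossibility results for the erasure channel. Agrawal et al. [15] achieve inverse-polynomial error against computationally bounded receivers, using ideal obfuscation. A sender in that model may encode its message arbitrarily. In our setting the encoding must be an isometry, and the classifier must reproduce the landscape on a full-dimensional ball. These requirements are what make the results apply to adversarial directions and mixup segments.

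**Proof techniques.** The second-moment calculation for overlapping sparse signals follows the approach used in combinatorial testing [16]. Condition (2) is a variant of the weak designs of Raz, Reingold and Vadhan [17]. The formula in Lemma 6 is modeled on Talagrand's random monotone formula [18]. Hiding a contribution among anonymous summands is an idea familiar from Ishai et al. [19].
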